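# Counting Representable Hierarchical Clustering Methods for Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The admissible, scale preserving, representable clustering methods for asymmetric networks are known to be those generated by strongly connected digraphs, about $D_k=2^{k(k-1)}/k!$ of which have $k$ nodes. We determine how far this list of generators can be shortened. For methods whose representers have at most $k$ nodes, the shortest possible list has $\gamma^{k+o(k)}D_k$ entries, where
$$\gamma=\tfrac{23}{48}-3\left(4^{-6}+4^{-24}+4^{-426}+\cdots\right)=0.478434\ldots$$
is an explicit transcendental number. The same asymptotic formula gives the logarithm of the number of these methods and the worst-case number of random examples needed to learn one.

## 1 Introduction

Clustering is used wherever data come as pairwise dissimilarities, and the abundance of methods has prompted efforts to choose among them by axioms [2, 3, 9]. For asymmetric networks, two axioms single out the admissible hierarchical methods [4]. Carlsson, Mémoli, Ribeiro, and Segarra [5] narrowed this class by requiring scale preservation and representability, the latter adapted from [3]. They found that the remaining methods are exactly those generated by collections of strongly connected digraphs, and they studied the methods generated by cycles. Later work related representability to robustness [6]. Closest to our subject, Mémoli and Pinto [11] described when two collections of motifs define the same graph functor and how a collection can be simplified. To our knowledge, neither the number of methods nor the number of generators needed has been determined.

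In this paper we find both for representers with at most $k$ nodes [cf. Theorem 2]. The list of generators in [5] can be thinned by a factor $\gamma^{k+o(k)}$. No list does better, even if it may contain weighted representers of any size. Moreover, the logarithm of the number of methods already has this growth between the first two cyclic methods.

In Sect. 3 we introduce minimal representers and define $\gamma$. Minimal representers are analogous to the cores of graph homomorphism theory [8]. However, almost every loopless graph is a core, whereas minimality is exponentially rare. In Sect. 4 we bound its probability (Sect. 4.1), give a matching construction (Sect. 4.2), deduce the counts (Sect. 4.3), and compare with the cyclic methods (Sect. 4.4). The passage from an antichain to a doubly exponential count is familiar from Dedekind's problem [10], and the learning arguments are standard [12]. The new step is the solution of the extremal problem that produces $\gamma$.

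## 2 Preliminaries

A network $N=(X,A_X)$ is a finite set with nonnegative, possibly asymmetric dissimilarities $A_X(x,x')$ that vanish exactly when $x=x'$. A hierarchical clustering method $\mathcal H$ assigns to each network an ultrametric $u_X$ on $X$ or, equivalently, a dendrogram.

### 2.1 Admissibility, Scale Preservation, and Representability

We use the following requirements from [4, 5]. A method satisfying the first two is *admissible*.

**(A1) Axiom of Value.** The nodes of a two-node network merge at the larger of their two dissimilarities.

**(A2) Axiom of Transformation.** A map between networks that increases no dissimilarity increases no output ultrametric value.

**(P1) Scale Preservation.** Replacing $A_X$ by $\psi\circ A_X$ replaces $u_X$ by $\psi\circ u_X$ whenever $\psi:\mathbb R_+\to\mathbb R_+$ is nondecreasing, unbounded, and zero exactly at $0$.

A *representer* $\omega=(X_\omega,A_\omega)$ is a network in which some dissimilarities may be undefined. The Lipschitz constant of $\phi:X_\omega\to X$ is the largest ratio $A_X(\phi(z),\phi(z'))/A_\omega(z,z')$ over the defined pairs with $z\ne z'$. For a collection $\Omega$, let $\lambda^\Omega_X(x,x')$ be the infimum of these constants over maps from members of $\Omega$ whose image contains $x$ and $x'$. The method $\mathcal H^\Omega$ outputs
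$$u^\Omega_X(x,x')=\min_{x=x_0,\dots,x_l=x'}\ \max_i\ \lambda_X^\Omega(x_i,x_{i+1}).\tag{1}$$

**(P2) Representability.** The method equals $\mathcal H^\Omega$ for a collection of weakly connected representers with uniformly bounded dissimilarities.

A *structure representer* has at least two nodes, and all its defined dissimilarities between distinct nodes equal 1.

**Theorem 1 [5, Theorem 2]** *A representable method is admissible and scale preserving exactly when it can be represented by strongly connected structure representers.*

We write $\mathcal M_k$ for the set of admissible, scale preserving methods that satisfy (P2) with representers of at most $k$ nodes each.

### 2.2 Structure Representers as Digraphs

All our digraphs have a loop at every node, and a *homomorphism* is a map that preserves arcs. We identify a structure representer with the digraph of its defined pairs. The directed cycle on $t$ nodes is denoted $C_t$, and $\mathcal H^{C_2}$ is reciprocal clustering [5].

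For a network $N$, let $N_\delta$ be the digraph with $x\to x'$ when $A_X(x,x')\le\delta$. Under an admissible method, $u_X(x,x')\le\delta$ implies that $x$ and $x'$ lie in one strong component of $N_\delta$ [4].

Given a finite collection $\Omega$ of digraphs, two nodes of a digraph $G$ are *linked* if they lie in the image of one homomorphism from a member of $\Omega$. We call $G$ *$\Omega$-connected* if chains of linked nodes join all its nodes. By (1), $u_X^\Omega(x,x')\le\delta$ exactly when such a chain joins $x$ and $x'$ in $N_\delta$. This gives an elementary comparison rule, similar in spirit to those of [11].

**Lemma 1** *For finite collections of structure representers, $u^\Omega\le u^{\Omega'}$ on all networks if and only if every member of $\Omega'$ is $\Omega$-connected.*

*Proof* Sufficiency follows by composing homomorphisms. For necessity, let $G\in\Omega'$ and let $N^G$ be the network with dissimilarity 1 on the non-loop arcs of $G$ and 2 on its non-arcs. On $N^G$ we have $u^\Omega\le u^{\Omega'}\le1$, so $G$ is $\Omega$-connected. ∎

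Theorem 1 does not mention the sizes of the representers, so we check that they can be preserved.

**Lemma 2** *The set $\mathcal M_k$ consists of the methods $\mathcal H^\Omega$ for which $\Omega$ is a nonempty collection of strongly connected digraphs with between 2 and $k$ nodes.*

*Proof* These methods belong to $\mathcal M_k$ by Theorem 1. Conversely, let $\Omega$ witness that $\mathcal H^\Omega\in\mathcal M_k$, and discard its one-node members. For $\omega\in\Omega$, let $\omega^\circ$ have an arc wherever $A_\omega$ is defined and at most 1. A map from $\omega$ to $N$ with Lipschitz constant $L$ is a homomorphism $\omega^\circ\to N_L$. Hence $u^{\Omega^\circ}\le u^\Omega$.

Now fill the undefined entries of $\omega$ with 2. On this network $u^\Omega\le1$, so $\omega^\circ$ is strongly connected. Given $0<\delta\le K$, apply (P1) with $\psi=\delta$ on $(0,1]$ and $\psi(z)=Kz$ for $z>1$. The resulting network has outputs at most $\delta$. For large $K$, a homomorphism $\omega^\circ\to N_\delta$ increases none of its dissimilarities. Thus (A2) gives $u^\Omega\le u^{\Omega^\circ}$. ∎

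From now on, *representer* means strongly connected structure representer unless we say otherwise.

## 3 Minimality

Different representers often generate the same method. Call nodes $v,w$ *mutual* if $v\to w$ and $w\to v$, and use the terms *mutual clique* and *mutual component* accordingly. Every representer maps onto every mutual pair, so the nodes of a mutual component are always joined by chains of linked nodes. By Lemma 1, a representer with one mutual component generates just reciprocal clustering. This suggests the following property.

**(P3) Minimality.** A representer $G$ is *minimal* if no representer with fewer nodes generates $\mathcal H^G$.

By Lemma 1, each member of a collection can be replaced by an equivalent minimal representer without changing the method. Also, suppose that an endomorphism of $G$ has as its image a proper induced subdigraph $R$, and that $G$ is $R$-connected. Then $\mathcal H^R=\mathcal H^G$, so $G$ is not minimal.

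### 3.1 Types and States

The arcs between a node $v$ and a reference node $f$ are recorded by two bits. We write their possible values as $Q=\{0,+,-,\top\}$, meaning no arc, only $f\to v$, only $v\to f$, and both arcs. The *type* of $v$ over an ordered set $F$ of $n$ nodes is the resulting element of $Q^n$. Types are ordered bitwise.

The *density* of $T\subseteq Q^n$ is $\mu(T)=|T|/4^n$. When $F$ is enlarged, we identify $T$ with the set of all extensions of its members, which has the same density.

A digraph is *split* if it has exactly two mutual components, a pair $F_0=\{a,a'\}$ and a larger set $B$. A *state* of a split digraph is a pair $(F,T)$ in which $F\supseteq F_0$ and $T$ is a down-set of types over $F$ containing the type of every node outside $F$. Every split digraph has the state $(F_0,T_0)$ with $T_0=\{0,+,-\}^2$.

**Lemma 3** *Let $(F,T)$ be a state of a minimal split representer $G$ on $k$ nodes. Suppose that $T$ has $m$ maximal elements and $|F|+m<k$. Then no mutual clique outside $F$ contains a node of every maximal type.*

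*Proof* Otherwise take such a clique with $m$ nodes. Fix $F$ and send every other node to a clique node whose type is at least as large as its own. This is an endomorphism with a proper image $R$ that meets both mutual components. Hence $G$ is $R$-connected, contrary to minimality. ∎

### 3.2 The Constant $\gamma$

Avoiding the clique in Lemma 3 restricts the types that nodes can have. The following operation will turn out to be the cheapest way to avoid it.

Let $T\subseteq Q^n$ be a down-set with maximal elements $t_1,\dots,t_m$, listed in any order, where $m\ge4$. A *successor* of $T$ is obtained from $T\times Q^m$ by deleting

- for $1\le j\le m-1$, all $(t_j,\sigma)$ with $\sigma_1=\dots=\sigma_{j-1}=\top$;
- all $(t_m,\sigma)$ with $\sigma_1=\dots=\sigma_{m-2}=\top$ and $\top\in\{\sigma_{m-1},\sigma_m\}$.

The deleted sets are up-sets of $T\times Q^m$, so a successor is a down-set. Let $T_0,T_1,\dots$ be any sequence of successors. Write $T_i\subseteq Q^{n_i}$, let $m_i$ be its number of maximal elements, and put $\mu_i=\mu(T_i)$. Thus $n_0=2$ and $n_{i+1}=n_i+m_i$.

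**Proposition 1** *These numbers do not depend on the chosen orders. We have $m_i=P_i(0)$, where $P_0(x)=(2+x)^2$ and*
$$xP_{i+1}(x)=(1+x)^{2m_i}P_i(x)-\sum_{l=2}^{m_i}(1+x)^{2l}-(1+x)^4+x(2+x)^2.\tag{2}$$
*The densities decrease to the Liouville number*
$$\gamma=\frac{23}{48}-3\sum_{i\ge1}4^{-n_i},\qquad (n_1,n_2,n_3,\dots)=(6,24,426,\dots),\tag{3}$$
*and $0<\mu_i-\gamma<2\cdot4^{-n_i}$.*

*Proof* Let $d(t)$ be the largest number of steps in a strictly increasing chain from $t$ within $T_i$. We show that $P_i(x)=\sum_{t\in T_i}x^{d(t)}$ satisfies (2). Write $m=m_i$ and let $z(\sigma)$ count the zero bits of $\sigma$.

All maximal elements of $T_i\times Q^m$ are deleted. Hence a surviving $(t,\sigma)$ has depth at most $d(t)+z(\sigma)-1$. If $t$ is not maximal, equality is attained by raising all bits of $\sigma$ and then taking $d(t)-1$ steps along a longest chain from $t$. If $t=t_j$ and $\sigma$ has a zero bit in its first $\min(j-1,m-2)$ coordinates, equality is attained by raising all its other bits.

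The only other survivors are the nine elements $(t_m,\top,\dots,\top,\sigma_{m-1},\sigma_m)$ with $\sigma_{m-1},\sigma_m\ne\top$. Their depths have generating polynomial $(2+x)^2$. Summing over the survivors gives (2).

Writing $p_i$ for the coefficient of $x$ in $P_i$, we obtain
$$m_{i+1}=m_i^2-m_i+2+p_i.$$
In particular $m_0=4$, $P_1=18+94x+\cdots$, and $m_2=402$. Counting deleted types gives
$$\mu_i-\mu_{i+1}=\sum_{j=0}^{m_i-2}4^{-n_i-j}+7\cdot4^{-n_{i+1}}.\tag{4}$$
Starting from $\mu_0=9/16$, induction yields
$$\mu_i=\tfrac{23}{48}-3\sum_{l=1}^{i}4^{-n_l}+\tfrac43\,4^{-n_i}.$$
This proves (3) and, since $m_i\ge4$, the bounds on $\mu_i-\gamma$.

Finally, $n_i\le m_i$ by induction, so $n_{i+2}/n_{i+1}\ge m_{i+1}/(2m_i)\to\infty$. The $i$th partial sum in (3) has denominator dividing $3\cdot4^{n_i}$. It differs from $\gamma$ by a positive amount that is at most $4^{1-n_{i+1}}$. Hence $\gamma$ is a Liouville number. ∎

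In particular, $\gamma$ is transcendental by Liouville's theorem [1].

## 4 The Number of Representable Methods

Up to isomorphism there are $(1+o(1))D_k$ strongly connected digraphs on $k$ nodes, where $D_k=2^{k(k-1)}/k!$ [7]. To measure how many of them are needed, define a *catalog* for $\mathcal M_k$ as a family of representers, here with arbitrary sizes and dissimilarities, such that every method in $\mathcal M_k$ is represented by a subfamily.

We also consider learning a method from its outputs. A learner sees independent networks from an unknown finitely supported distribution, together with their dendrograms under an unknown $\mathcal H\in\mathcal M_k$. The *sample complexity* is the least number of examples with which some learner, for every distribution and every $\mathcal H$, predicts the dendrogram of a fresh network with probability at least $9/10$.

**Theorem 2** *As $k\to\infty$, a uniformly random digraph on $k$ labeled nodes is a minimal representer with probability $\gamma^{k+o(k)}$. Each of the following quantities equals $\gamma^{k+o(k)}D_k$:*

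1. *the number of methods generated by one representer with at most $k$ nodes;*
2. *$\log_2|\mathcal M_k|$;*
3. *the smallest size of a catalog for $\mathcal M_k$;*
4. *the number of representers with at most $k$ nodes needed to represent a method in $\mathcal M_k$, in the worst case;*
5. *the sample complexity of $\mathcal M_k$.*

Item 3 gives the limit, up to a factor $2^{o(k)}$, to any improvement of Theorem 1 that restricts the representers further. Item 4 shows that one method can need that many representers on its own.

### 4.1 Minimal Representers Are Rare

Fix an integer $I\ge1$, put $M=4^{n_I+1}$, and fix $0<\eta<1/6$. Throughout this section $k$ is sufficiently large in terms of $I$ and $\eta$. For a digraph on $k$ nodes we use three terms.

- A node set is *small* if it has fewer than $\eta k$ elements.
- The digraph is *well mixed* if, given at most $M$ disjoint node sets none of which is small, one can pick a node from each to form a mutual clique.
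- The digraph is *$\rho$-confined* if, over some set $F$ of at most $n_I+1$ nodes, a set of density at most $\rho$ contains the types of all but at most $3\eta k$ nodes outside $F$.

**Lemma 4** *A random digraph fails to be well mixed with probability at most $e^{-ck^2}$, for some $c=c(I,\eta)>0$. For fixed $0<\rho<1$, it is $\rho$-confined with probability at most $k^{O(1)}\big(2^{h(3\eta)}\rho^{1-3\eta}\big)^k$, where $h$ is the binary entropy.*

*Proof* Put $\varepsilon=\eta8^{-M}/M$. Pairs of nodes are mutual independently with probability $1/4$. Apply Hoeffding's inequality and a union bound over at most $4^k$ pairs of sets. Except with probability $e^{-ck^2}$, at least $1/8$ of the pairs between any two disjoint sets of size at least $\varepsilon k$ are then mutual.

Assume this, and take disjoint sets $U_1,\dots,U_m$ of size at least $M\varepsilon k$, with $m\le M$. For each $j>1$, fewer than $\varepsilon k$ nodes of $U_1$ have fewer than $|U_j|/8$ mutual neighbors in $U_j$. Pick a node of $U_1$ outside these exceptional sets, restrict the other sets to its mutual neighbors, and repeat. Sets of initial size at least $\eta k$ stay large enough, so the digraph is well mixed.

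For the second claim, there are polynomially many choices of $F$ and of a set of types, and at most $2^{h(3\eta)k}$ choices of exceptional nodes. The types of the nodes outside $F$ are independent and uniform, so a union bound applies. ∎

**Lemma 5** *A well mixed minimal representer $G$ is split or $7/16$-confined.*

*Proof* By minimality, $G$ has more than one mutual component. If none has at least $k-2$ nodes, some union $W$ of components has $3\le|W|\le k/2$. No mutual pair leaves $W$, so $W$ is small. Over three nodes of $W$, the types of the nodes outside $W$ contain no $\top$. Such types have density $27/64<7/16$.

If $G$ is not split, the remaining possibility is one large component together with one or two singleton components. Suppose that every singleton $v$ lies on a cycle $v\to b\to b'\to v$ with $b,b'$ mutual and different from $v$. These cycles induce isomorphic digraphs $R$, and $G$ is $R$-connected. Moreover, $G$ maps onto one such $R$: fix $v$, send its other out-neighbors to $b$, and send all remaining nodes to $b'$. This contradicts minimality.

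Hence, for some singleton $v$, no mutual pair joins its out-neighbors to its in-neighbors, with $v$ itself excluded from both sets. The two sets are disjoint and nonempty, and one of them is small. Suppose it is the set of in-neighbors, the other case being symmetric, and pick $w$ in it. Over $(v,w)$, every other node outside this small set has type in
$$(\{0\}\times Q)\cup(\{+\}\times\{0,+,-\}),$$
which has density $7/16$. ∎

The next lemma shows that any departure from the successor operation forces the density below $\gamma$.

**Lemma 6** *Let $G$ be a well mixed, minimal, split representer with a state $(F_i,T_i)$, where $T_i$ arises from $T_0$ by $i<I$ successor steps. Then $G$ is $\gamma$-confined or has a state $(F_{i+1},T_{i+1})$ in which $T_{i+1}$ is a successor of $T_i$.*

*Proof* First consider any state $(F,T)$ with $n=|F|\le n_I$. A *partial clique* is a mutual clique $s_1,\dots,s_j$ outside $F$, possibly empty, whose nodes have distinct maximal types. For an unused maximal type $t$, its *cell* is the condition of having type $t$ over $F$ and being mutual with $s_1,\dots,s_j$. The *occupants* of the cell are the nodes outside $F$ that meet this condition.

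As a set of types, a cell has density $4^{-n-j}$ and is an up-set among the extensions of $T$. Cells belonging to different maximal types are disjoint. We use two facts.

(a) *Every partial clique has an unused maximal type whose cell has a small set of occupants. If only one type is unused, its cell has no occupants.* Otherwise, since $G$ is well mixed, the partial clique would extend to a clique forbidden by Lemma 3.

(b) *The digraph is $(\mu(T)-\frac54 4^{-n})$-confined.* Apply (a) to the empty clique and delete the resulting cell. If it has an occupant, apply (a) to that node and delete a further cell of density $4^{-n-1}$. If it has none, the deletion leaves a state, to which (a) applies again and removes another $4^{-n}$.

Now take the given state, and write $n=n_i$ and $m=m_i$. For $0\le j\le m-2$, put
$$e_j=4^{-n-j-1},\qquad \nu_j=\mu_i-\sum_{l=0}^{j}4^{-n-l}.$$
By (4), $\nu_{m-2}-\mu_{i+1}=\frac74e_{m-2}$. By Proposition 1, $\mu_{i+1}-\gamma<\frac12e_{m-2}$. Since $\nu_j=\nu_{j+1}+e_j$, downward induction gives
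$$\nu_{m-2}-\gamma<\tfrac94e_{m-2},\qquad \nu_j-\gamma<\tfrac{25}{16}e_j\quad(j\le m-3).\tag{5}$$

Start with the empty clique. At step $j$ we have nodes $s_1,\dots,s_j$, each the only occupant of a previously deleted cell. By (a), choose an unused type $t_{j+1}$ whose cell has a small set $Z$ of occupants, and delete that cell. The remaining density is $\nu_j$. There are six cases.

- *$Z$ is empty.* The remaining types form a state over $F_i\cup\{s_1,\dots,s_j\}$. Fact (b) removes a further $5e_j$.
- *$j\le m-3$ and $|Z|\ge2$.* Extend the clique separately by two nodes of $Z$ and apply (a) to each extension. The two resulting cells have density $e_j$ and overlap in density at most $e_j/4$. They remove at least $\frac74e_j$.
- *$j=m-2$ and $|Z|\ge3$.* Three nodes of $Z$ give three unoccupied cells of the last type. Their union has density $4e_j(1-(3/4)^3)=\frac{37}{16}e_j$.
- *$j=m-2$ and $|Z|=1$.* Add this node to the clique and delete the unoccupied cell of the last type, of density $e_j$. This leaves a state on $n+m-1$ nodes, and (b) removes another $\frac54e_j$.
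- *$j\le m-3$ and $|Z|=1$.* Call this node $s_{j+1}$ and proceed to the next step.
- *$j=m-2$ and $|Z|=2$.* Call these nodes $s_{m-1},s_m$ and delete their two unoccupied cells of the last type. This gives a state over $F_i\cup\{s_1,\dots,s_m\}$ whose down-set is a successor of $T_i$.

In the first four cases, (5) shows that the remaining density is less than $\gamma$. We have used at most $n_I+1$ reference nodes and excepted at most three small sets, so $G$ is $\gamma$-confined. ∎

**Proposition 2** *A random digraph on $k$ nodes is a minimal representer with probability at most $\gamma^{k+o(k)}$. It is a minimal representer that is not $C_3$-connected with probability at most $(7/16)^{k+o(k)}$.*

*Proof* Since $7/16<\gamma<\mu_I$, Lemmas 5 and 6 show that every well mixed minimal representer is $\mu_I$-confined. Apply Lemma 4, let $\eta\to0$, and then let $I\to\infty$.

A split digraph with a node of type $(+,-)$ or $(-,+)$ over $F_0$ has a directed triangle meeting both components, so it is $C_3$-connected. Without these two types it is $7/16$-confined. The second claim thus follows from Lemmas 4 and 5. ∎

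### 4.2 A Matching Construction

A homomorphism into a split digraph is *crossing* if its image meets both mutual components.

**Proposition 3** *For every $0<\varepsilon<\gamma$ and all large $k$, there is a family of at least $(\gamma-\varepsilon)^k2^{k(k-1)}$ labeled representers on $k$ nodes with the following properties. They are split and $C_3$-connected, and every crossing homomorphism between two of them, distinct or not, is a bijection.*

*Proof* Fix $I\ge1$ and successors $T_0,\dots,T_I$. For the first step, order the maximal types as $(+,+),(-,-),(+,-),(-,+)$.

*Construction.* Begin with a mutual pair $F_0=\{a,a'\}$. For $i<I$, let $t_1,\dots,t_m$ be the maximal types of $T_i$ in the chosen order. Obtain $F_{i+1}$ by adding nodes $s_1,\dots,s_m$ whose types over $F_i$ are
$$t_1,\ \dots,\ t_{m-2},\ t_{m-1},\ t_{m-1}.$$
All pairs of new nodes are mutual, except that the only arc between the last two is $s_{m-1}\to s_m$.

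Next choose distinct maximal types $p,q$ of $T_I$ and put $\ell=\lceil k^{1/3}\rceil$. Add a set $S$ of nodes $b_1,\dots,b_\ell$ of type $p$ and $c_1,\dots,c_\ell$ of type $q$. Put $b_j\to c_l$ if $j\le l$ and $c_l\to b_j$ otherwise. There are no other arcs between distinct nodes of $S$.

The remaining $r=k-n_I-2\ell$ nodes are *free*. Their types over $F_I$ are chosen independently and uniformly from $T_I\setminus\{p,q\}$. Every other possible arc at a free node is present independently with probability $1/2$. In every outcome, all nodes outside $F_i$ have types in $T_i$, for each $i\le I$.

Call an outcome *good* if the following hold.

- (G1) For every $t\in T_I\setminus\{p,q\}$ and all $v,v'\notin F_I$, another free node has type $t$ and is mutual with both.
- (G2) The type of each free node over $S$ has between $3\ell/2$ and $5\ell/2$ nonzero bits. The bitwise union of the types of two distinct free nodes has more than $5\ell/2$.

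The two counts in (G2) have means $2\ell$ and $3\ell$. By Hoeffding's inequality, (G2) fails with probability $O(k^2e^{-\ell/8})$. Condition (G1) fails with exponentially small probability. Thus at least half of the outcomes are good when $k$ is large.

With $f=n_I+2\ell$, the total number of outcomes is
$$\big(\mu_I-2\cdot4^{-n_I}\big)^r\,2^{k(k-1)-f(f-1)}.$$
Since $f^2=o(k)$, a large enough $I$ gives the required number of good outcomes.

*Available types.* Every good digraph has the following property.

(W) *If $t\in T_i$ is not maximal and $v\notin F_i$, some free node has type $t$ over $F_i$ and is mutual with $v$.*

Indeed, extend $t$ to $F_I$ by zeros, except for a $\top$ at $v$ if $v\in F_I$. A nonmaximal type extended by any $\sigma\ne(\top,\dots,\top)$ belongs to the successor and is again nonmaximal. The full extension therefore lies in $T_I\setminus\{p,q\}$, and (G1) applies.

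Every maximal type of $T_i$ also occurs outside $F_i$. For $i=I$, use $S$ and (G1). For $i<I$, the new nodes supply $t_1,\dots,t_{m-1}$, and (W) applied to $(t_m,0,\dots,0)\in T_{i+1}$ supplies $t_m$.

By (G1) and (W), the complement $B$ of $F_0$ is one mutual component. A node of type $(+,-)$ forms a directed triangle with $F_0$. Good digraphs are therefore split, strongly connected, and $C_3$-connected.

*Crossing maps.* We will use the following observation about a homomorphism $\phi$.

(O) *Suppose that $U$ contains nodes of all four types $(\pm,\pm)$ over a pair $Y$, and that no node of $\phi(Y)$ is mutual with a node of $\phi(U)$. Then $\phi$ is injective on $Y$ and $|\phi(U)|\ge4$.*

Indeed, identifying the nodes of $Y$, or two of those four nodes of $U$, would create such a mutual pair.

Let $\phi:G\to G'$ be a crossing homomorphism between good digraphs. We prove by induction on $i$ that $\phi$ fixes $F_i$ pointwise and maps its complement into its complement. For the step from $F_i$ to $F_{i+1}$, put $Y=\{s_{m-1},s_m\}$. Let $E$ consist of the nodes of $G$ outside $F_i$ that have type $t_m$ and are mutual with $s_1,\dots,s_{m-2}$. Define $E'$ likewise in $G'$.

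The definition of a successor gives the following facts, in both digraphs, about nodes outside $F_i$.

- For $j\le m-2$, the only node of type $t_j$ mutual with $s_1,\dots,s_{j-1}$ is $s_j$.
- The nodes of type $t_{m-1}$ mutual with $s_1,\dots,s_{m-2}$ are exactly those of $Y$.
- No mutual pair joins $Y$ to $E$, or to $E'$.

Moreover, $E$ contains all four types $(\pm,\pm)$ over $Y$, because they correspond to maximal types of $T_{i+1}$.

For $i=0$, the map $\phi$ sends the two mutual components into different components. By (O), it cannot send $B$ into $F_0$, and it must permute $F_0$. Suppose that it exchanges $a$ and $a'$. Then it preserves the types $t_1,t_2$ and exchanges $t_3,t_4$. It therefore fixes $s_1,s_2$, sends $Y$ into $E'$, and sends $E$ into $Y$. This contradicts (O), so $F_0$ is fixed pointwise.

Assume the claim for some $i<I$. Types over $F_i$ can only increase under $\phi$, so maximal types are preserved. It follows in turn that $s_1,\dots,s_{m-2}$ are fixed, that $\phi(Y)\subseteq Y$, and that $\phi(E)\subseteq E'$. By (O), $\phi$ permutes $Y$, and the single arc within $Y$ forces it to fix both nodes.

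Suppose that some $v\notin F_{i+1}$ has $\phi(v)=s_l$. Let $\sigma\in Q^m$ be $0$ in positions $\min(l,m-1)$ and $m$, and $\top$ elsewhere. Then $(t_m,\sigma)$ is a nonmaximal element of $T_{i+1}$. By (W), a node $w$ of this type is mutual with $v$. Its image lies in $E'$ and is mutual with a node of $Y$, which is impossible. This completes the induction.

The maximal types $p,q$ are now preserved, so $\phi(b_j)=b_{\alpha(j)}$ and $\phi(c_l)=c_{\beta(l)}$ for some maps $\alpha,\beta$. These satisfy $\alpha(j)\le\beta(l)$ exactly when $j\le l$. Hence
$$\alpha(1)\le\beta(1)<\alpha(2)\le\beta(2)<\cdots,$$
and both maps are the identity. Thus $S$ is fixed, and types over $S$ can only increase.

A node of $S$ has $\ell+2$ nonzero bits over $S$, counting its loop. By (G2), no free node maps into $S$ when $k$ is large, and no two free nodes have the same image. Therefore $\phi$ is a bijection. ∎

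### 4.3 From Representers to Methods

*Proof of Theorem 2* We begin with the upper bounds. Let $\mathcal X$ be a set of labeled digraphs on $k$ nodes that is closed under isomorphism. By Burnside's lemma, its number of isomorphism classes is
$$D_k\sum_\pi\Pr[G\in\mathcal X\text{ and }\pi\in\operatorname{Aut}G].$$
At most $k^j$ permutations move exactly $j$ nodes. Each of them moves at least $j(k-1)$ ordered pairs, so it is an automorphism with probability at most $2^{-j(k-1)/2}$. Separating $j\le3$ from $j\ge4$ bounds the number of classes by
$$D_k\big(O(k^3)\Pr[G\in\mathcal X]+O(k^44^{-k})\big).\tag{6}$$

By Proposition 2, there are thus at most $\gamma^{k+o(k)}D_k$ minimal representers on $k$ nodes up to isomorphism. Since $D_k/D_{k-1}=4^{k-1}/k$, the same bound covers those with at most $k$ nodes. They form a catalog by Lemmas 1 and 2. This gives the upper bounds for items 1–4.

For item 5, let the learner choose any method in $\mathcal M_k$ consistent with its $s$ examples. The probability that some method with error above $1/20$ is consistent is at most $|\mathcal M_k|e^{-s/20}$. Hence $s=\lceil20\ln(20|\mathcal M_k|)\rceil$ suffices.

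For the lower bounds we use the following fact.

(C) *If $\chi:R\to G$ is crossing and $R$ is $\Omega$-connected, then $\chi\circ\phi$ is crossing for some homomorphism $\phi$ from a member of $\Omega$ to $R$.*

This follows by taking a chain of linked nodes between the preimages of the two components.

Let $G$ belong to the family of Proposition 3, and suppose that $\mathcal H^G=\mathcal H^R$. By Lemma 1 and (C), some crossing endomorphism of $G$ factors through $R$. It is bijective, so $R$ has at least $k$ nodes. Thus $G$ is minimal, which proves the assertion about probabilities.

Within the family, keep the digraphs with the most frequent number of arcs, and then keep one from each isomorphism class. The resulting set $\mathcal G$ satisfies
$$|\mathcal G|\ge(\gamma-\varepsilon)^kD_k/k^2.$$
A bijective homomorphism between digraphs with equally many arcs is an isomorphism. Hence there is no crossing homomorphism between distinct members of $\mathcal G$.

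For $\Omega\subseteq\mathcal G$ and $G\in\mathcal G$, apply $\mathcal H^{\Omega\cup\{C_2\}}$ to the network $N^G$ from the proof of Lemma 1. Each mutual component is joined at resolution 1. The two components merge at resolution 1 if $G\in\Omega$, and at resolution 2 otherwise. We obtain $2^{|\mathcal G|}$ distinct methods, including $|\mathcal G|$ with a single representer. A catalog of size $c$ generates at most $2^c$ methods, so items 1–3 are each at least $|\mathcal G|$.

For item 4, let $\Omega'$ represent $\mathcal H^{\mathcal G}$ with representers of at most $k$ nodes, and take $G\in\mathcal G$. Lemma 1 and (C) give a crossing composite $G'\to R\to G$ with $G'\in\mathcal G$ and $R\in\Omega'$. The composite is an isomorphism. Since $R$ has at most $k$ nodes, both factors are bijections, and comparing numbers of arcs gives $R\cong G$. Thus $|\Omega'|\ge|\mathcal G|$.

For item 5, choose $\Omega\subseteq\mathcal G$ uniformly and draw the networks uniformly from $\{N^G:G\in\mathcal G\}$. An example reveals only whether its own $G$ belongs to $\Omega$. After $s$ examples, any learner therefore errs with probability at least $\frac12(1-s/|\mathcal G|)$. Hence $s\ge\frac45|\mathcal G|$.

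Letting $\varepsilon\to0$ completes the proof. ∎

### 4.4 Comparison with Cyclic Clustering Methods

Cycles with at most $k$ nodes generate only $k-1$ methods, whose outputs decrease as the cycle length grows [5]. The methods constructed above all fit between the first two.

**Corollary 1** *The methods in $\mathcal M_k$ with $u^{C_3}\le u\le u^{C_2}$ on all networks number $2^{\gamma^{k+o(k)}D_k}$. Those with $u\le u^{C_3}$ on all networks number at most $2^{(7/16)^{k+o(k)}D_k}$.*

*Proof* The members of $\mathcal G\cup\{C_2\}$ are $C_3$-connected. By Lemma 1, all the methods $\mathcal H^{\Omega\cup\{C_2\}}$ lie in the first range, and Theorem 2 supplies the matching upper bound.

By Lemma 1, a method in the second range is represented by $C_3$ together with minimal representers that have at most $k$ nodes and are not $C_3$-connected. Proposition 2 and (6) bound the number of these by $(7/16)^{k+o(k)}D_k$. ∎

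Since $7/16<\gamma$, the step from $C_2$ to $C_3$ contains far more methods of $\mathcal M_k$ than the whole range from $C_3$ to nonreciprocal clustering.

## 5 Conclusion

We counted the admissible, scale preserving methods whose representers have at most $k$ nodes. The logarithm of their number, their smallest catalog, and their sample complexity were determined up to factors $2^{o(k)}$. All three are governed by one transcendental constant, the exponential rate at which a random digraph is a minimal representer. The subexponential factors, and the corresponding rates between later pairs of cyclic methods, remain undetermined.
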